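# Lindbladian Learning from Bounded Overlap Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing protocols that learn an $N$-qubit Lindbladian from logarithmically many experiments require its terms to act on few qubits. Protocols that allow terms of any weight pay instead for the number of terms or their total strength. We remove both restrictions under one structural assumption: each term overlaps at most $\Delta$ terms. The terms are unknown, may have any weight, and may have arbitrarily small coefficients. An ancilla-free, control-free algorithm estimates all coefficients to accuracy $\epsilon$ from $\widetilde O(\mathrm{poly}(\Delta)\,\epsilon^{-2}\log N)$ shots. This is optimal up to the power of $\Delta$ and powers of $\log(1/\epsilon)$. For fixed $\Delta$, product Pauli experiments attain the same rate. A further algorithm uses product Pauli experiments, $\mathrm{poly}(\Delta/\epsilon)\log N$ shots, and classical time polynomial in all parameters. The main tool is a relative-error bound on two-qubit error probabilities, which lets us group the qubits into cells before any term has been identified.

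## I. Introduction

Calibrating a large quantum device requires a model of its interactions and its noise. Process tomography supplies one at exponential cost. Scalable methods learn the generator of the dynamics instead, and their reach depends on what must be assumed about it.

For closed systems, short-time Pauli responses reveal Hamiltonian coefficients one at a time, and few-body Hamiltonians of bounded degree can be learned from logarithmically many experiments [2,3]. In open systems a response mixes several coherent and dissipative coefficients. Song, Zhang, Yuan, and Wu [1] invert this mixing and learn $M$ coefficients from $\widetilde O(M/\epsilon^2)$ shots. They assume a known dictionary of candidate terms, dissipative supports of constant size, and bounded overlap between candidates. Other work removes the dictionary and reaches logarithmic dependence on $N$, provided all supports have constant size [4–6]. A third line of work allows arbitrary supports, at a cost polynomial in the sparsity or total strength of the generator [7–10].

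We show that bounded overlap is the only one of the three assumptions that is needed. Dropping the other two together creates three difficulties. The regions on which a short-time expansion converges are unknown, and weak terms must be located among strong ones. Random single-qubit bases see a prescribed high-weight response with exponentially small probability. Finally, each response receives contributions from unknown terms that extend beyond its region.

We address the first difficulty by assigning to each qubit the Pauli string that disturbs it most. Qubits with the same dominant string can be recognized from pair statistics. Every significant term, dominant or not, is then covered by at most $\Delta$ learned neighborhoods. For the second difficulty we prepare and measure blocks of qubits in complementary stabilizer bases, so that one shot serves every string on a block. For the third we use positivity of the Kossakowski matrix, which bounds the unwanted contributions by diagonal rates that pair statistics can detect.

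## II. Learning Algorithm Outline

Let $\mathcal P_R$ be the phase-free Pauli strings supported in $R\subseteq[N]$. Write $A+B$ for the product $AB$ with its phase removed. The unknown generator is

$$
\mathcal L(\rho)=-\mathrm i\sum_{C\ne I}h_C[C,\rho]+\sum_{A,B\ne I}K_{AB}\Big(A\rho B-\tfrac12\{BA,\rho\}\Big),\tag{1}
$$

with $h_C\in[-1,1]$, $K\succeq0$, and $|K_{AB}|\le1$. A *term* is a string $C$ with $h_C\neq0$ or an ordered pair $(A,B)$ with $K_{AB}\ne0$. The support of a pair is $\operatorname{supp}A\cup\operatorname{supp}B$. The generator has *overlap at most $\Delta$* if the support of each term meets the supports of at most $\Delta$ terms, itself included.

A *shot* prepares a state of the $N$ qubits, applies $e^{t\mathcal L}$ once, and measures.

**Problem 1 (Lindbladian learning under bounded overlap).** Given $\Delta,\epsilon,\delta$ and access to a generator of overlap at most $\Delta$, estimate every $h_C$ and $K_{AB}$ to within $\epsilon$, with overall success probability at least $1-\delta$. Coefficients omitted from the output are read as zero.

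For a linear map $\Phi(\rho)=\sum\chi_{AB}A\rho B$ and $A,B\in\mathcal P_R$, the raw Pauli response [1,4] on the *window* $R$ is

$$
F^R_{AB}(\Phi)=\frac1{4^{|R|}}\sum_{Q\in\mathcal P_R}\frac1{2^N}\operatorname{Tr}\big[(AQB)^\dagger\Phi(Q)\big]=\sum_{T\in\mathcal P_{R^c}}\chi_{AT,BT}.\tag{2}
$$

For $\Phi=e^{t\mathcal L}$ and $A,B\ne I$, its slope at $t=0$ is $K_{AB}$ plus the coefficients of the extensions $(AT,BT)$ that leave $R$. We choose windows large enough to make these extensions negligible. Their size does not affect the number of shots, provided few terms meet them. Learning proceeds in three stages:

1. Learn a graph on the qubits from pair statistics, and divide it into cells.
2. Restrict observed error patterns to neighborhoods in this graph to obtain candidate strings.
3. Estimate the response slopes of all candidates in parallel, and read off the coefficients.

## III. Experimental Response Estimation

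We use three kinds of probe. In each, the input is a uniformly random element of the preparation basis.

A *flip probe* prepares and measures in the same product Pauli basis and records which outcomes changed.

A qubit is *tuned to* $v\in\{I,X,Y,Z\}$ by drawing a uniform single-qubit Pauli $Q$, preparing in an eigenbasis of $Q$, and measuring in an eigenbasis of $Q+v$. The $Z$ basis is used for the identity. Flip probes and tuned probes are product Pauli experiments.

A block $b$ is *crossed* by drawing a uniform Clifford unitary $\mathsf U$ on it, preparing $\mathsf U|z\rangle$, and measuring $\mathsf UX_j\mathsf U^\dagger$ for all $j\in b$.

Tuning a window to $A+B$ gives an unbiased estimator of $F^R_{AB}$ of modulus one. A crossed block serves all nonidentity values of $A+B$ on that block at once, and it multiplies the bound on the estimator by only $1+O(2^{-|b|})$. Appendix C proves these statements.

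## IV. Main Results

Throughout, $\widetilde O$ hides only powers of $\log(\Delta/\epsilon)$. No constant depends on the weights of the terms. The theorems are proved in Appendix F.

*Known dictionary.—* When the candidates are supplied, we take as the window of a candidate the union of all candidate supports that meet it. No extension leaves this window, so there is no response matrix to invert.

**Theorem 1.** *Suppose all terms belong to a known dictionary of $M$ candidates with overlap at most $\Delta$ and total support size $\mathcal S$. Then $\widetilde O(\Delta^6\epsilon^{-2}\log(M/\delta))$ nonadaptive product Pauli shots solve Problem 1. Post-processing takes $\widetilde O(\Delta^5\mathcal S\epsilon^{-2}\log(M/\delta))$ operations.*

*Unknown terms.—* Our main result dispenses with the dictionary. A first round of flip probes determines the windows and the candidates, and a second round estimates their coefficients.

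**Theorem 2.** *Problem 1 can be solved in two rounds of experiments using either*

*(a) $\widetilde O(\Delta^{31}\epsilon^{-2}\log(N/\delta))$ shots with stabilizer preparations and measurements, or*

*(b) $2^{O(\Delta^6)}\,\widetilde O(\epsilon^{-2}\log(N/\delta))$ product Pauli shots.*

*All evolution times lie between $1/\widetilde O(\Delta^6)$ and $1$. The classical time is $N^{O(\Delta)}$ times a polynomial in the number of shots.*

Appendix G shows that $\Omega(\Delta\,\epsilon^{-2}\log N)$ shots are necessary, even with a dictionary. The shot complexity of Problem 1 is therefore $\Delta^{\Theta(1)}\epsilon^{-2}\log N$ for $N\ge\Delta$, up to powers of $\log(1/\epsilon)$.

*Polynomial-time reconstruction.—* The factor $N^{O(\Delta)}$ comes from searching over unions of neighborhoods. More accurate pair statistics place each significant string inside a single neighborhood and remove this search.

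**Theorem 3.** *Problem 1 can be solved in three rounds using $(\Delta/\epsilon)^{O(1)}\log(N/\delta)$ product Pauli shots and $(N\Delta\epsilon^{-1}\log(1/\delta))^{O(1)}$ classical time. The exponents are absolute constants.*

A $k$-local generator with at most $d$ terms on each qubit has $\Delta\le kd$. Theorems 2(a) and 3 thus replace the exponential dependence on $k$ in earlier logarithmic-shot algorithms by a polynomial one. Theorem 3 does so for the classical time as well.

## V. Discussion

Up to polynomial factors, the cost of learning these generators is controlled by how many terms overlap, whatever their weights. Some condition of this kind is needed, since bounded strength per qubit alone can require $\Omega(N^2)$ shots [10].

We have not optimized the powers of $\Delta$, and the bounds are not intended as practical shot counts. Two questions remain open. Can product probes attain the rate $\epsilon^{-2}$ with polynomial dependence on $\Delta$? Can the shot count of Theorem 2(a) be combined with the running time of Theorem 3?

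## Appendix A: Comparison with related work

The table gives shot counts for fixed $\Delta$ and constant success probability, omitting powers of $\log(1/\epsilon)$. Here $M$ is the number of terms or candidates, and the first, third, and fourth rows also omit powers of $\log M$.

| Work | Dictionary | Supports | Probes | Shots |
|---|---|---|---|---|
| Song *et al.* [1] | required | constant for dissipators | product | $M/\epsilon^2$ |
| Local methods [4–6] | none | constant | product | $\log N/\epsilon^2$ |
| Zhou and Gong [9] | none | arbitrary | product | $\mathrm{poly}(M)/\epsilon^4$ |
| Chen and Yu [10] | none | arbitrary | stabilizer | $M^2/\epsilon^2$ |
| Theorem 2(b) | none | arbitrary | product | $\log N/\epsilon^2$ |

Either locality hypothesis of Ref. [1] gives $\Delta\le2\Lambda$, where $\Lambda$ is the locality scale used there. Our results therefore cover that setting. The bound on the inverse response matrix in Ref. [1] is exponential in the dissipative support size.

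The local methods [4–6] have sampling costs exponential in the locality $k$, and they search over $N^{\Theta(k)}$ candidates. For constant $k$ they depend on the degree much more mildly than Theorem 2 and tolerate certain dense weak interactions. Ref. [4] also avoids powers of $\log(1/\epsilon)$. We claim no improvement in that regime.

Among methods for arbitrary supports [7–10], the best shot count is $\widetilde O(\|\mathcal L^\dagger\|_{\infty\to\infty}^2/\epsilon^2)$ [10], and it needs no overlap assumption. Consider a chain of $\sqrt N$ unknown terms of unit strength and weight $\Theta(\sqrt N)$. That bound is then linear in $N$, whereas ours is logarithmic. To our knowledge, logarithmic dependence for unknown terms of arbitrary weight is new even for Hamiltonians; compare Refs. [2,3,11,12].

Several ingredients are borrowed. Raw responses and tuned probes appear in Refs. [1,4,9], and flip probes in Ref. [13]. The word count in Lemma 4 follows Refs. [1,2], and polynomial endpoint differentiation follows Refs. [1,5,14]. Proposition 2 is a localized form of the positivity argument of Chen and Yu [10]. Separate sampling of $X$ and $Z$ parts appears in Refs. [9,10]. Crossed blocks extend the single-qubit cross-Pauli measurements of Zhou and Gong [9]. Thresholding before subtracting extensions is used in Refs. [4–6]. The new ingredients are Lemma 6, the cell decomposition, the parallel designs built on it, and Lemma 9.

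## Appendix B: Pauli–GKSL parameterization and raw responses

We assume $N\ge2$ and $0<\epsilon,\delta\le1/2$. Increasing $\Delta$ if necessary, we take it to be an integer with $\Delta\ge32$. Write Eq. (1) as $\mathcal L=\sum_a\theta_a\mathcal L_a$, where $a$ runs over terms and $\theta_a$ is $h_C$ or $K_{AB}$. Each $\mathcal L_a$ has traceless output and diamond norm at most $2$. We abbreviate $i\in\operatorname{supp}A$ to $i\in A$.

For a region $R$, let $\nu(R)$ be the number of terms meeting $R$. Let $R^+$ be the union of $R$ with the supports of those terms, and let $R^{+n}$ denote $n$ iterations of this operation. If $W$ is the support of a term, then

$$
\nu(\{i\})\le\Delta,\qquad \nu(W)\le\Delta,\qquad\nu(R^+)\le\Delta\,\nu(R).\tag{B1}
$$

The last inequality holds because a term meeting $R^+$ overlaps a term meeting $R$.

A *label* is a string occurring in a term. Positivity gives

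$$
|K_{AB}|^2\le K_{AA}K_{BB}.\tag{B2}
$$

So for every label $A$, either $A$ or $(A,A)$ is a term. Hence at most $\nu(R)$ labels meet $R$, and $\nu(\operatorname{supp}A)\le\Delta$.

Let $|\Omega\rangle$ be a product of Bell pairs between the system and a reference copy, used only in the analysis. The Choi operator $J(\Phi)=(\Phi\otimes\mathrm{id})(|\Omega\rangle\langle\Omega|)$ has matrix $\chi$ in the product basis $(A\otimes I)|\Omega\rangle$. For a linear functional $f$ of maps, write $f(t)=f(e^{t\mathcal L})$ and $\dot f=f(\mathcal L)$. Let $E$ be the random Pauli string with law $\Pr[E=A]=\chi_{AA}(t)$.

**Lemma 1 (Responses and slopes).** *The two expressions in Eq. (2) agree. The matrix $F^R(t)$ is a density matrix whose diagonal is the law of $E|_R$, and $E$ lies in the $\mathbb F_2$-span of the labels. For nonidentity $A,B,C\in\mathcal P_R$,*

$$
\dot F^R_{AB}=K_{AB}+\sum_{T}K_{AT,BT},\qquad
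\operatorname{Im}\dot F^R_{CI}=-h_C+\sum_{T}\operatorname{Im}K_{CT,T},\tag{B3}
$$

*where $T$ ranges over $\mathcal P_{R^c}\setminus\{I\}$. Each sum has at most $\Delta$ nonzero summands. It vanishes if $R\supseteq W^+$, where $W$ is the support of $(A,B)$ or of $C$, respectively.*

*Proof.* Take $\Phi(\rho)=S\rho S'$. The average of $QASQ$ over $Q\in\mathcal P_R$ vanishes unless $S=AT$ with $T\in\mathcal P_{R^c}$. The trace then forces $S'=BT$. This proves Eq. (2) and identifies $F^R$ with a partial trace of $J$. The statement about the span follows from the exponential series.

The operator $\sum K_{AB}BA$ is Hermitian, so the anticommutator contributes a real number to $\chi_{CI}(\mathcal L)$. Thus $\operatorname{Im}\chi_{CI}(\mathcal L)=-h_C$, and Eq. (B3) follows. Every term in either sum has support containing $W$, which gives the last two claims. ∎

## Appendix C: Measurement of raw responses

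**Lemma 2 (Flip probes).** *In a flip probe with basis $a\in\{X,Y,Z\}^N$, the set of flipped qubits is distributed as $\{j:E_j\text{ anticommutes with }a_j\}$.*

*Proof.* By single-qubit Clifford conjugation it suffices to treat the all-$Z$ basis. The pattern $x$ has probability

$$
\sum_{A,B}\chi_{AB}(t)\,2^{-N}\sum_z\langle z|B|z+x\rangle\langle z+x|A|z\rangle .
$$

The inner sum vanishes unless the $X$ part of $A$ is $x$. In that case it equals $\operatorname{Tr}(BA)$. ∎

Thus the all-$Z$ and all-$X$ bases sample the $X$ part and the $Z$ part of $E$. Define

$$
p_{ij}(\Phi)=\sum_{A\ni i,j}\chi_{AA},\qquad p_i=p_{ii}.
$$

With a uniformly random basis, qubit $i$ flips with probability $\frac23p_i(t)$. Two distinct qubits both flip with probability $\frac49p_{ij}(t)$.

**Lemma 3 (Unbiased response estimation).** *Suppose some disjoint blocks are independently crossed and every other qubit $j$ is tuned to $v_j$. Let $R$ contain or avoid each crossed block, let $A,B\in\mathcal P_R$, and put $u=A+B$. Assume that $u_j=v_j$ on the tuned qubits of $R$ and that $u|_b\ne I$ on each crossed block $b\subseteq R$. Then one shot gives an efficiently computable $Z$ with*

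$$
\mathbb E Z=F^R_{AB}(t),\qquad |Z|\le\prod_{\text{crossed }b\subseteq R}(1+2^{-|b|})(1+2^{1-|b|}).
$$

*Proof.* On a crossed block, the strings diagonal in the preparation basis and those diagonal in the measurement basis form complementary $\mathbb F_2$-subspaces. So there is a unique $Q_b$ in the first with $Q_b+u|_b$ in the second.

Combine these strings with the draws on the tuned qubits of $R$ to get $Q\in\mathcal P_R$, with product law $\pi$. Write $AQB=\omega P$, where $P=Q+u$. Let $\sigma$ be the prepared eigenvalue of $Q$ and $\mu$ the measured value of $P$. Given $Q$ and the bases, $\mathbb E[\sigma\mu]=2^{-N}\operatorname{Tr}[Pe^{t\mathcal L}(Q)]$. Hence

$$
Z=\frac{\bar\omega\,\sigma\mu}{4^{|R|}\pi(Q)}
$$

is unbiased, provided $\pi$ is everywhere positive.

A tuned qubit contributes a factor $1/4$ to $\pi$. For a crossed block put $n=2^{|b|}$, and fix $Q_b$ and $P_b=Q_b+u|_b$. We need the probability that a uniform symplectic map sends $Q_b$ to a $Z$-type string and $P_b$ to an $X$-type string.

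If either string is $I$, this probability is $(n-1)/(n^2-1)=1/(n+1)$. Otherwise the two strings are linearly independent. By Witt's theorem, their image is uniform among independent pairs with the same commutation sign. For anticommuting and commuting pairs, respectively, counting gives

$$
\frac{(n-1)n/2}{(n^2-1)n^2/2}=\frac1{n(n+1)},\qquad
\frac{(n-1)(n/2-1)}{(n^2-1)(n^2/2-2)}=\frac1{(n+1)(n+2)}.
$$

The commuting case occurs only for $n\ge4$. In every case the probability is at least $1/[(n+1)(n+2)]$, which gives the bound on $|Z|$. ∎

## Appendix D: Local Taylor bounds

### 1. Word counting and endpoint differentiation

For $D\ge\Delta$, call $f$ a *$D$-functional* if $f(\Phi)=\operatorname{Tr}[OJ(\Phi)]$, where $\|O\|\le1$ and $O$ acts on a region $R$ with $\nu(R)\le D$ and on its reference copy. The responses $F^R_{AB}$ on such a region are $D$-functionals, and $p_{ij}$ is a $2\Delta$-functional.

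**Lemma 4 (Word count).** *For a $D$-functional, at most $k!D^k$ words $a_1\cdots a_k$ have $f(\mathcal L_{a_1}\cdots\mathcal L_{a_k})\ne0$, and each such value has modulus at most $2^k$. Hence the coefficient of $t^k$ in $f(t)$ has modulus at most $(2D)^k$.*

*Proof.* The dual of $\mathcal L_a$ annihilates operators that act trivially on its support. So each letter must meet $R$ or an earlier letter. After $l$ letters there are at most $D+l\Delta\le(l+1)D$ choices for the next one. The bound $2^k$ follows from the diamond norms. ∎

We use the following fact [1, Appendix F]. For $r\ge2$ and nodes $t_l=\frac\tau2(1-\cos(l\pi/r))$, $0\le l\le r$, there are weights with $\sum_l|w_l|\le3r^2/\tau$ such that $\sum_lw_lg(t_l)=g'(0)$ for every polynomial $g$ of degree at most $r$.

Take $\tau=1/(4D)$ and put $\Gamma=12Dr^2$. By Lemma 4, the Taylor tail of $f$ beyond degree $r$ is at most $2^{-r}$ on $[0,\tau]$. For $0<\xi<1$, a choice $r=O(\log(D/\xi))$ therefore gives

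$$
\Big|\sum_lw_lf(t_l)-\dot f\Big|\le\Gamma2^{-r}\le\frac\xi2,\qquad\sum_l|w_l|\le\Gamma.\tag{D1}
$$

**Lemma 5 (Simultaneous slope estimation).** *Consider $n$ $D$-functionals and a randomized probe. Suppose that each functional has an associated event, determined by the probe settings and of probability at least $q$. Suppose that conditional on this event, a shot at time $t$ gives an unbiased estimator of $f(t)$ of modulus at most $4$. Then*

$$
O\big(q^{-1}D^2\xi^{-2}r^5\log(nr/\delta)\big)
$$

*shots estimate all slopes $\dot f$ to within $\xi$, with probability at least $1-\delta$.*

*Proof.* The value $f(0)$ is known. Use $O(q^{-1}\Gamma^2\xi^{-2}\log(nr/\delta))$ shots at each positive node. By the Chernoff bound, each event occurs in at least a fraction $q/2$ of them. Hoeffding's inequality for the real and imaginary parts, with a union bound, then gives every $f(t_l)$ to within $\xi/(2\Gamma)$. Apply Eq. (D1). ∎

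### 2. A relative-error bound for pair probabilities

An additive Taylor error would hide a qubit on which only weak terms act. The next bound scales with the strongest label on the qubit itself, however strong its surroundings are. Put

$$
y_A=tK_{AA}+t^2h_A^2,\qquad m_i=\max_{A\ni i}y_A.
$$

**Lemma 6 (Relative-error bound).** *For $0<t\le(8\Delta)^{-2}$ and all $i,j$, including $i=j$,*

$$
\Big|p_{ij}(t)-\sum_{A\ni i,j}y_A\Big|\le32\Delta^2\sqrt t\;m_i.
$$

*Proof.* Expand $p_{ij}(t)$ in words. The empty word contributes zero. Words of length one contribute $t\sum_{A\ni i,j}K_{AA}$. With $H=\sum h_CC$, words of two Hamiltonian letters contribute

$$
\tfrac{t^2}2\,p_{ij}\big(-[H,[H,\cdot\,]]\big)=t^2\sum_{C\ni i,j}h_C^2.
$$

It remains to bound all other words.

The map of a word is a linear combination of maps $\rho\mapsto S\rho S'$. Each occurrence of a label in the word is a factor of exactly one of $S$ and $S'$. Here a dissipative letter has two occurrences, even when $A=B$. A contribution to $p_{ij}$ needs both $S$ and $S'$ to act on $i$. So at least two label occurrences in a contributing word contain $i$.

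Every letter satisfies $t|\theta_a|\le t$. A Hamiltonian letter containing $i$ satisfies $t|\theta_a|\le\sqrt{m_i}$. By Eq. (B2), a dissipative letter satisfies $t|\theta_a|\le\sqrt{m_it}$ if one of its labels contains $i$, and $t|\theta_a|\le m_i$ if both do.

A contributing word of length $k\ge3$ therefore has $t^k|\theta_{a_1}\cdots\theta_{a_k}|\le m_it^{k-2}$. For a contributing word of length two with a dissipative letter, the bound is $m_i\sqrt t$. By Lemma 4 with $D=2\Delta$, these words total at most

$$
m_i\Big[(4\Delta)^2\sqrt t+\sum_{k\ge3}(4\Delta)^kt^{k-2}\Big]\le16\Delta^2m_i\big(\sqrt t+8\Delta t\big)\le32\Delta^2\sqrt t\;m_i.\qquad∎
$$

## Appendix E: Learning cells and candidate strings

Fix a threshold $0<\eta<1$. A label is *visible* if it occurs in a term whose coefficient has modulus at least $\eta$. By Eq. (B2), a visible label $A$ has $|h_A|\ge\eta$ or $K_{AA}\ge\eta^2$. In our applications $1/\eta$ is polynomial in $\Delta/\epsilon$.

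Evaluate $y_A$ and $m_i$ at the time $t_\star=2^{-20}\Delta^{-6}$. For each qubit with $m_i>0$, fix a label containing $i$ that attains $m_i$, and call it the *dominant label* of $i$. The algorithm does not need to know these labels.

### 1. The qubit graph

**Proposition 1 (Graph construction).** *With probability at least $1-\delta$, $\widetilde O(\Delta^{13}\eta^{-2}\log(N/\delta))$ flip probes yield a set of active qubits and a graph $G$ on them with the following properties.*

- *(G1) Adjacent qubits lie in a common label.*
- *(G2) Every active qubit has a dominant label. Distinct active qubits with the same dominant label are adjacent.*
- *(G3) Every qubit of a visible label is active.*
- *(G4) If $K_{AA}\ge\eta$, then $\operatorname{supp}A$ is a clique of $G$.*

*Proof.* At $t_\star$ the error in Lemma 6 is at most $m_i/(32\Delta)$. At most $\Delta$ labels contain $i$, so $\frac{31}{32}m_i\le p_i\le(\Delta+1)m_i$. It follows that

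$$
\begin{aligned}
p_{ij}&\ge p_i/(2\Delta)&&\text{if $j$ lies in the dominant label of $i$},\\
p_{ij}&\le p_i/(16\Delta)&&\text{if no label contains both $i$ and $j$}.
\end{aligned}\tag{E1}
$$

Put $\lambda=t_\star^2\eta^2/4$. By Lemma 2 and Bernstein's inequality, $O(\Delta\lambda^{-1}\log(N/\delta))$ flip probes in random bases at time $t_\star$ give estimates with

$$
|\hat p_{ij}-p_{ij}|\le\frac{p_{ij}}{10}+\frac\lambda{160\Delta}\qquad\text{for all }i,j.\tag{E2}
$$

By Lemma 5, a further $\widetilde O(\Delta^2\eta^{-2}\log(N/\delta))$ such probes give estimates $\hat\kappa_{ij}$ of $\dot p_{ij}=\sum_{A\ni i,j}K_{AA}$ to within $\eta/4$.

Declare $i$ active if $\hat p_i\ge\lambda$. Join distinct active qubits if

$$
\hat p_{ij}\ge\frac{\min(\hat p_i,\hat p_j)}{4\Delta}\qquad\text{or}\qquad\hat\kappa_{ij}>\frac\eta2.
$$

For active $i$, Eq. (E2) gives $0.9\hat p_i\le p_i\le1.12\hat p_i$. In particular $m_i>0$. In the first case of Eq. (E1), $\hat p_{ij}\ge0.39\hat p_i/\Delta$, which proves (G2).

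In the second case, $\hat p_{ij}\le0.09\hat p_i/\Delta$. The same holds with $i$ and $j$ exchanged, and $\hat\kappa_{ij}\le\eta/4$. Both tests fail, which proves (G1).

A qubit of a visible label has $m_i\ge4\lambda$. Hence $p_i\ge2\lambda$ and $\hat p_i\ge\lambda$, which proves (G3). Property (G4) follows from (G3) and the test on $\hat\kappa_{ij}$. ∎

### 2. Cells

Choose a maximal independent set of $G$ and call its members *centers*. Assign every other active qubit to an adjacent center. The resulting classes are the *basic cells*.

For Theorem 2(a) we use *padded cells* instead. To form them, greedily merge the basic cells with fewer than $\Delta/2$ qubits into groups of size in $[\Delta/2,\Delta)$, leaving at most one smaller group. Larger basic cells are kept.

For either kind of cell, let $V_c$ be the union of $c$ and all cells joined to $c$ by an edge of $G$.

**Lemma 7 (Bounded overlap of cells).** *For either kind of cell:*

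1. *Each cell has $\nu(c)\le\Delta^2$.*
2. *Any region $R$ meets at most $\Delta\nu(R)$ cells.*
3. *Each $V_c$ consists of at most $\Delta^4$ cells, and each cell lies in $V_c$ for at most $\Delta^4$ choices of $c$.*

*For a basic cell $c$ and $i\in c$, we also have $c\subseteq\{i\}^{+2}$ and $V_c\subseteq\{i\}^{+5}$.*

*Proof.* By (G1), the basic cell of a center $x$ lies in $\{x\}^+$, so $\nu(c)\le\Delta^2$. A merged group has fewer than $\Delta$ qubits and obeys the same bound.

If a basic cell meets $R$, its center lies in $R^+$. By (G2), distinct centers have distinct dominant labels. So $R^+$ contains at most $\nu(R^+)\le\Delta\nu(R)$ centers. Merging cannot increase the number of cells that meet $R$.

Every cell in $V_c$ meets $c^+$, so there are at most $\Delta\nu(c^+)\le\Delta^4$ of them. The relation $c'\subseteq V_c$ is symmetric, which completes the third claim.

For a basic cell containing $i$, the qubits of $c$ are within distance $2$ of $i$ in $G$, and those of $V_c$ are within distance $5$. Apply (G1). ∎

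### 3. Candidate strings

**Proposition 2 (Local candidate lists).** *There is a $\gamma$ with $\gamma^{-1}=\widetilde O(\Delta^{12}\eta^{-2})$ for which the following holds. From $O(\gamma^{-1}\log(N\Delta/\delta))$ flip probes one can compute in polynomial time, for any region $U$, a list $\mathcal C(U)\subseteq\mathcal P_U$ with*

$$
|\mathcal C(U)|\le\gamma^{-2},\qquad\dim\operatorname{span}\mathcal C(U)\le2\nu(U).
$$

*With probability at least $1-\delta$, we have $A|_U\in\mathcal C(U)$ for every visible label $A$ and every $U\subseteq(\operatorname{supp}A)^{+5}$.*

*Proof.* Use the nodes of Eq. (D1) with $D=\Delta^6$ and $\xi=\eta$, and set $\gamma=\eta^2/(8r\Gamma^2)$. Record flip patterns in the all-$Z$ and all-$X$ bases, each at a uniformly random positive node. Let $\mathcal C(U)$ consist of the strings whose $X$ part and $Z$ part each have frequency at least $\gamma$ in the corresponding records restricted to $U$.

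The size bound is immediate. By Lemma 1, each part lies in the span of the corresponding parts, restricted to $U$, of the at most $\nu(U)$ labels meeting $U$. This gives the dimension bound.

Let $A$ be visible. Choose $B$ with $|K_{AB}|\ge\eta$, or take $B=I$ if $|h_A|\ge\eta$. Let $W$ be the support of this term and put $R=W^{+5}$. Then $\nu(R)\le\Delta^6$, and Lemma 1 gives $|\dot F^R_{AB}|\ge\eta$.

Since $F^R_{AB}(0)=0$, Eq. (D1) gives a positive node with $|F^R_{AB}(t_l)|\ge\eta/(2\Gamma)$. As $F^R(t_l)$ is a density matrix,

$$
F^R_{AA}(t_l)\ge|F^R_{AB}(t_l)|^2\ge\frac{\eta^2}{4\Gamma^2}.
$$

At a random node, therefore, $\Pr[E|_R=A]\ge2\gamma$. Apply the Chernoff bound and a union bound over the at most $N\Delta$ labels. Both parts of $A$ then have frequency at least $\gamma$ on $R$. Restricting to $U\subseteq R$ can only increase these frequencies. ∎

## Appendix F: Algorithms and resource accounting

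### 1. Known dictionary

*Proof of Theorem 1.* Compute $\nu$ and $R^+$ from the dictionary. Give a candidate with support $W$ the window $W^+$. By Lemma 1, its coefficient is $\dot F^{W^+}_{AB}$ or $-\operatorname{Im}\dot F^{W^+}_{CI}$.

At most $\Delta^2$ candidates meet $W^+$, including the candidate itself, and this relation between candidates is symmetric. A greedy coloring with $\Delta^2$ colors therefore ensures that no candidate meets the window of another of the same color.

In each shot, choose a uniform color. Tune the system to the sum of the strings $A+B$ and $C$ over the candidates of that color. Every window of that color is then correctly tuned. Lemmas 3 and 5, with $D=\Delta^2$, $q=\Delta^{-2}$, and $\xi=\epsilon$, give the shot bound.

Each candidate needs $\widetilde O(\Delta^4\epsilon^{-2}\log(M/\delta))$ records, and each record takes $O(|W^+|)$ operations. Since $\sum|W^+|\le\Delta\mathcal S$, the time bound follows. ∎

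### 2. From slopes to coefficients

From now on, each statistical subroutine is run on fresh shots with failure probability $\delta/5$. At most five are used, and we condition on their success.

Call a nonidentity string *compact* if it is supported on active qubits and meets at most $\Delta^2$ cells. Visible labels are compact by (G3) and Lemma 7.

A pair $(A,B)$ of compact strings is *admissible* if $\operatorname{supp}A$ is a clique of $G$. Let $c$ and $c'$ be the cells containing the first qubits of $A$ and $B$. The window of the pair is

$$
R(A,B)=V_c\cup V_{c'}\cup(\text{all cells meeting }B).\tag{F1}
$$

It contains both supports, because $\operatorname{supp}A\subseteq V_c$. By Lemma 7, it consists of at most $3\Delta^4$ cells, has $\nu\le3\Delta^6$, and meets $V_e$ for at most $3\Delta^8$ cells $e$.

**Lemma 8 (Coefficient recovery).** *Suppose $\eta\le\xi/\Delta$ and $\xi\le\epsilon/(10\Delta)$.*

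*(a) Suppose a list of compact strings contains $A$ and $B$ whenever $|K_{AB}|\ge\xi$. Estimates of $\dot F^{R(A,B)}_{AB}$ to within $\xi$, for all admissible pairs from the list, give a Hermitian $\hat K$ with entrywise error at most $4\xi$. Moreover, $\hat K$ vanishes wherever $K$ does.*

*(b) Suppose a list of nonidentity strings contains every $C$ with $|h_C|\ge\epsilon$. Then $\hat K$, together with estimates of $\dot F^R_{CI}$ to within $\xi$ on any known windows $R\supseteq\operatorname{supp}C$, gives $\hat h$ with entrywise error at most $\epsilon$.*

*Proof.* (a) Consider an extension $(AT,BT)$ in Eq. (B3). The support of $AT$ contains a qubit of $c$ and a qubit outside $V_c$, so it is not a clique. By (G4), $K_{AT,AT}<\eta$. The same argument with $c'$ gives $K_{BT,BT}<\eta$. By Eq. (B2), the extensions total at most $\Delta\eta\le\xi$. Each estimated slope is therefore within $2\xi$ of $K_{AB}$.

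For each unordered pair that has an admissible ordering, use one such ordering, and take the real part on the diagonal. Keep the estimate only if its modulus exceeds $2\xi$. Fill in the transposed entries by conjugation and set all other entries to zero.

A retained entry is truly nonzero, and a discarded one has modulus at most $4\xi$. If $|K_{AB}|\ge\xi$, one of $K_{AA},K_{BB}$ is at least $\eta$, so the pair has an admissible ordering. Entries that were never examined therefore have modulus below $\xi$.

(b) Solve the second formula in Eq. (B3) for $h_C$, using $\hat K$ in place of $K$. Since $\hat K$ has no false entries, at most $\Delta$ summands carry an error. The total error is at most $\xi+4\Delta\xi\le\epsilon/2$. Report only estimates of modulus greater than $\epsilon/2$. ∎

**Remark (Physical output).** The matrix $\hat K-K$ has at most $\Delta$ nonzero entries per row, so its operator norm is at most $4\Delta\xi$. Add $4\Delta\xi$ to $\hat K_{AA}$ for each label occurring in $\hat K$. The result is positive semidefinite and still has entrywise error at most $\epsilon$.

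### 3. Unknown terms

**Algorithm 1.**

1. Set $\xi=\epsilon/(10\Delta)$ and $\eta=\xi/\Delta$. Run the probes of Propositions 1 and 2, and form the cells.
2. Let $\mathcal C$ contain the compact members of $\mathcal C(U)$, for every union $U$ of at most $\Delta$ closed neighborhoods of $G$.
3. Estimate $\dot F_{AB}^{R(A,B)}$ to within $\xi$ for all admissible pairs from $\mathcal C$. Do the same for $\dot F^R_{CI}$, $C\in\mathcal C$, where $R$ is the union of the cells meeting $C$.
4. Apply Lemma 8.

*Proof of Theorem 2.* We first show that $\mathcal C$ contains every visible label $A$. Group the qubits of $A$ by their dominant labels. Each such label meets $\operatorname{supp}A$, so there are at most $\Delta$ groups. By (G2) and (G3), each group lies in the closed neighborhood of any of its members.

Choose one member of each group, and let $U$ be the union of their closed neighborhoods. By (G1),

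$$
\operatorname{supp}A\subseteq U\subseteq(\operatorname{supp}A)^+.
$$

Proposition 2 gives $A\in\mathcal C(U)$. Also $|\mathcal C|\le N^\Delta\gamma^{-2}$, and step 1 uses $\widetilde O(\Delta^{17}\epsilon^{-2}\log(N/\delta))$ shots. It remains to implement step 3.

*(a) Stabilizer probes.* Use padded cells, and choose the settings of each shot as follows.

- Select each cell independently with probability $\Delta^{-8}$.
- Process the selected cells $e$ in a fixed order. The cells of $V_e$ that have not yet been used, if any, form one block. A fair coin decides whether this block is crossed or tuned to $I$.
- Cross every remaining cell separately, and tune the inactive qubits to $I$.

Fix an admissible pair, with $c,c'$ and $R$ as in Eq. (F1), and put $u=A+B$. Consider the event that both of the following hold. First, among the cells $e$ for which $V_e$ meets $R$, exactly $c$ and $c'$ are selected. Second, each of the one or two resulting blocks is crossed precisely when $u$ is nonidentity on it. This event has probability at least

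$$
\tfrac14\Delta^{-16}\,(1-\Delta^{-8})^{3\Delta^8}=\Omega(\Delta^{-16}).
$$

On this event $R$ is a union of blocks. Those outside $V_c\cup V_{c'}$ are crossed cells that meet $B$ but not $A$, so $u$ is nonidentity on them. Lemma 3 therefore applies.

There are at most $\Delta^2+2$ crossed blocks in $R$, and all but at most one have at least $\Delta/2$ qubits. Since $\Delta\ge32$,

$$
|Z|\le3\exp\big(3(\Delta^2+2)2^{-\Delta/2}\big)<4.
$$

For a Hamiltonian candidate, use the event that no selected $V_e$ meets its window. This event has constant probability. On it, the window consists of crossed cells on which $C$ is nonidentity, and the same bound on $|Z|$ holds.

Apply Lemma 5 with $D=3\Delta^6$, $q=\Omega(\Delta^{-16})$, $\xi=\epsilon/(10\Delta)$, and $\log n=\widetilde O(\Delta\log N)$. The power of $\Delta$ is $12+16+2+1=31$.

*(b) Product probes.* Use basic cells, and let $\Sigma_c$ be the span of $\mathcal C(c)$. Its dimension is at most $2\Delta^2$. Delete from $\mathcal C$ any string whose restriction to some cell $c$ lies outside $\Sigma_c$. A visible label $A$ survives by Proposition 2, since every cell meeting it lies in $(\operatorname{supp}A)^{+2}$.

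In each shot, tune each cell to an independent uniform element of $\Sigma_c$, and tune the inactive qubits to $I$. A window has at most $3\Delta^4$ cells, so it is correctly tuned with probability at least $2^{-6\Delta^6}$. Lemmas 3 and 5 give the shot bound.

In both cases, post-processing evaluates $O(|\mathcal C|^2)$ estimators per shot, each in polynomial time. Every evolution time is either $t_\star$ or a positive node in $[1/(4Dr^2),1/(4D)]$ with $D\le3\Delta^6$. This proves the remaining claims. ∎

### 4. Polynomial-time reconstruction

The supports of significant dissipative labels become cliques once $\eta$ is small enough. Hamiltonian supports appear in pair statistics only at second order, where dissipation can cancel them. The next lemma shows that any such cancellation is exposed by $\hat K$.

For $i\neq j$, let $\beta_{ij}$ be the coefficient of $t^2$ in $p_{ij}(t)-p_i(t)p_j(t)$. Call $i$ and $j$ *linked* if both lie in the union of two intersecting, possibly equal, supports of nonzero entries of $\hat K$.

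**Lemma 9 (Second-order covariance).** *Let $\hat K$ be as in Lemma 8(a). If $j\notin\{i\}^{+2}$, then $\beta_{ij}=0$ and the two qubits are not linked. Whenever $i$ and $j$ are not linked,*

$$
\Big|\beta_{ij}-\sum_{C\ni i,j}h_C^2\Big|\le48\Delta^2\xi.
$$

*Proof.* We have

$$
\beta_{ij}=\frac12\sum_{a,b}\theta_a\theta_b\big[p_{ij}(\mathcal L_a\mathcal L_b)-p_i(\mathcal L_a)p_j(\mathcal L_b)-p_i(\mathcal L_b)p_j(\mathcal L_a)\big].
$$

The bracket vanishes unless the two supports together contain $i$ and $j$. It also vanishes if the supports are disjoint. In that case the diagonal of $\chi(\mathcal L_a\mathcal L_b)$ is the product of the two diagonals, and each diagonal sums to zero. If $i$ and $j$ lie in the same support, all three quantities in the bracket are zero. If they lie in different supports, the first cancels against the other two.

The first claim follows, since $\hat K$ has no false entries. For any $i$ and $j$, at most $2\Delta^2$ ordered pairs $(a,b)$ remain, each with bracket of modulus at most $12$.

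Pairs of Hamiltonian terms contribute $\sum_{C\ni i,j}h_C^2$. A mixed pair, consisting of $C$ and $(A,B)$, contributes only if $C=A+B$, because $p_i$ vanishes on Hamiltonian terms and $p_{ij}$ reads only diagonal entries of $\chi$. The dissipative support then contains $\operatorname{supp}C$, and hence both $i$ and $j$.

Suppose $i$ and $j$ are not linked. Then every contributing pair that is not purely Hamiltonian includes a dissipative term absent from $\hat K$. Its coefficient has modulus at most $4\xi$. These pairs total at most $\frac12\cdot2\Delta^2\cdot12\cdot4\xi=48\Delta^2\xi$. ∎

*Proof of Theorem 3.* Set $\xi=\epsilon^2/(96\Delta^2)$ and $\eta=\xi^2$, and use basic cells.

*First round.* Run the probes of Propositions 1 and 2. Also compute estimates $\hat\beta_{ij}$ to within $\epsilon^2/8$, as follows. By Lemma 4, the $k$th Taylor coefficient of $g=p_{ij}-p_ip_j$ has modulus at most $2(4\Delta)^k$. For $t\le1/(16\Delta)$, therefore,

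$$
\frac{g(2t)-2g(t)}{2t^2}=\beta_{ij}+O(\Delta^3t).
$$

Take $t$ to be a small constant times $\epsilon^2/\Delta^3$. Estimate the probabilities at times $t$ and $2t$ to within a small constant times $\epsilon^2t^2$. This uses $(\Delta/\epsilon)^{O(1)}\log(N/\delta)$ flip probes.

*Second round.* Let $\mathcal C$ consist of the compact members of $\bigcup_c\mathcal C(V_c)$. If $|K_{AB}|\ge\xi$, then $K_{AA},K_{BB}\ge\eta$, so both supports are cliques. For a cell $c$ meeting $A$, Lemma 7 gives

$$
\operatorname{supp}A\subseteq V_c\subseteq(\operatorname{supp}A)^{+5}.
$$

Thus $A\in\mathcal C$ by Proposition 2, and likewise $B\in\mathcal C$.

A window $R(A,B)$ meets at most $n_0=\lceil3\Delta^8\gamma^{-2}\rceil$ strings of $\mathcal C$. In each shot, select every string of $\mathcal C$ independently with probability $1/n_0$, and tune the system to the sum of the selected strings.

For $A\ne B$, the window is correctly tuned if $A$ and $B$ are the only selected strings that meet it. For $A=B$, it is correctly tuned if no selected string meets it. In either case the probability is at least $1/(4n_0^2)$. Lemmas 3, 5, and 8(a) now give $\hat K$.

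*Third round.* Let $V'_c$ consist of $c$ and every qubit $j$ that, for some $i\in c$, is linked to $i$ or has $\hat\beta_{ij}>\epsilon^2/4$. By Lemma 9, $V'_c\subseteq c^{+2}$.

Suppose $|h_C|\ge\epsilon$. Choose $i\in C$, and let $c$ be its cell. By Lemma 9, every other $j\in C$ is linked to $i$ or has $\beta_{ij}\ge\epsilon^2/2$. Hence

$$
\operatorname{supp}C\subseteq V'_c\subseteq\{i\}^{+4}.
$$

By Proposition 2, $C$ belongs to the list $\mathcal C'=\bigcup_c\mathcal C(V'_c)\setminus\{I\}$.

Give each $C\in\mathcal C'$ the window $R=\operatorname{supp}C$. This window lies in some $c^{+2}$, so $\nu(R)\le\Delta^4$. If $V'_e$ meets $R$, then $e$ meets $R^{+2}$. By Lemma 7 there are at most $\Delta^7$ such cells, so at most $n_0$ strings of $\mathcal C'$ meet $R$.

Apply the random selection of the second round to $\mathcal C'$. It tunes $R$ to $C$ with probability at least $1/(4n_0)$. Lemmas 3, 5, and 8(b) give $\hat h$.

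The quantities $1/\xi$, $1/\gamma$, and $n_0$ are polynomial in $\Delta/\epsilon$ and independent of $N$ and $\delta$. Both lists have at most $N\gamma^{-2}$ members. The shot and time bounds follow. ∎

## Appendix G: Lower bound

The following argument combines the error-revealing reduction of Ref. [5] with Fano's inequality.

**Proposition 3.** *Let $N\ge\Delta\ge32$ and $\epsilon\le1/6$. Solving Problem 1 with probability $2/3$ requires $\Omega(\Delta\epsilon^{-2}\log N)$ shots. This holds even with a known dictionary of overlap at most $\Delta$, ancillas, and adaptive experiments.*

*Proof.* Let $n=2^m$ satisfy $\Delta/2<n\le\Delta$, and form $\lfloor N/m\rfloor$ disjoint blocks of $m$ qubits. In the reference generator, $K_{AA}=1/2$ for every nonidentity $Z$-type string inside a block, and all other coefficients vanish. There are $M\ge N/2$ such strings, and the overlap is at most $\Delta$. Choose one of them, $A$, uniformly and raise its rate by $3\epsilon$. A successful learner identifies $A$.

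Each evolution applies a random Pauli string. Revealing that string can only help the learner. Under the reference generator, its restriction to a block is $I$ with probability $e^{-x}$, where $x=nt/2$, and is otherwise uniform over the $n$ $Z$-type strings.

Raising the rate moves mass at most $3\epsilon te^{-x}$ from $I$ to $A$. Both outcomes have reference probability at least $(1-e^{-x})/n$. The relative entropy of one shot with respect to the reference is at most the $\chi^2$-divergence, which is at most

$$
\frac{2n(3\epsilon te^{-x})^2}{1-e^{-x}}\le\frac{72\epsilon^2}n\cdot\frac{x^2}{e^x-1}\le\frac{72\epsilon^2}n.
$$

By the chain rule, $L$ adaptive shots carry at most $72L\epsilon^2/n$ nats of mutual information about $A$. Fano's inequality requires at least $\frac23\ln M-\ln2$. Hence $L=\Omega(\Delta\epsilon^{-2}\log N)$. ∎
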